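\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\overline{\lambda}}

\begin{document}

\title{Asynchronous Loss-Optimal Power Control of Meshed Fixed-Voltage Microgrids Based on an Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed controller for interconnected microgrids (MGs) can let the physical network compute some of its variables. This paper shows that the idea yields the exact cost optimum, and a stable closed loop, on meshed lossy networks with nonlinear power flows and fixed voltage magnitudes. Each MG updates one price on its own clock, from its frequency and from time-stamped neighbor data of bounded age. It needs no load measurement and no virtual power flow. The analysis rests on an entropy inequality between the power flow and its adjoint. We assume an optimum with an unsaturated generator, lying inside an explicit operating region of angles and prices. Under conditions on gains, sampling, delay and inertia that are checked bus by bus, every trajectory that stays in the region converges exponentially to the global optimum, and an explicit neighborhood of the optimum is never driven out of it. The conditions do not involve the size or the topology of the network. The rate is at least proportional to the algebraic connectivity when degrees are bounded and a fixed fraction of the generators is unsaturated. For inertia-free MGs on sufficiently strong resistive lines, suitable gains give convergence from any prescribed compact range of positive initial prices. Finally, a seven-bus example shows that no controller can do without a restriction on inertia.
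\end{abstract}

\begin{IEEEkeywords}
Asynchronous control, distributed power control, lossy networks, nodal prices, relative entropy, time delay.
\end{IEEEkeywords}

\section{Introduction}

Microgrids (MGs) are usually interconnected by low- or medium-voltage lines whose resistance is comparable to their reactance. On such lines the marginal loss is substantial, and the cheapest dispatch assigns different marginal costs to different MGs. This paper studies how that dispatch can be reached in real time by MGs that act asynchronously.

Merging economic dispatch into frequency control is by now a standard alternative to the control hierarchy \cite{dorfler}. Wang, Mei, Liu, Yi and Cao \cite{wang} took it a step further. They observed that the auxiliary variables of an asynchronous primal-dual algorithm imitate line flows, and replaced them by physical measurements. They call this \emph{taking the power system as a solver}, and list the treatment of losses among its benefits. Their convergence analysis, however, concerns the algorithm before the replacement. The real-time controller is examined only in steady state, where all its prices are equal. Losses are thus supplied, but not priced.

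Other results on optimal real-time control fall into two groups. The first uses energy functions and passivity. It gives exponential convergence \cite{weitenberg} and robustness to delays \cite{schiffer,li}, for lossless lines. Designs that admit losses have added them to the demand while keeping a common price \cite{kolsch,dc}, or have assumed that they are separable among the generators \cite{separable}. The second group treats the grid as a general stable plant. It requires the controller to be slow relative to the whole plant \cite{hauswirth,simpson}, or imposes a dominance condition that can be enforced by regularizing the cost \cite{bianchi}.

Two obstacles separate these results from the aim of \cite{wang}. First, lossy networks have no general energy function \cite{chiang}. Second, the optimal prices form a left null vector of a nonsymmetric power flow Jacobian that moves with the state. On a meshed network with unequal resistance-to-reactance ratios, this Jacobian cannot in general be symmetrized by a diagonal scaling, so the usual consensus arguments do not apply.

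The purpose of this paper is to overcome both obstacles for networks with fixed voltage magnitudes. The contributions are the following.
\begin{itemize}
\item We prove an entropy inequality between the lossy power flow and its adjoint (Theorem~\ref{thm:entropy}). It holds on every graph, throughout an explicit operating region, with constants determined by single lines.
\item We design a sampled-data controller with one price per MG. If the optimum is interior to the region and has an unsaturated generator, the nonlinear closed loop converges exponentially to it along every trajectory that stays in the region, in particular from an explicit neighborhood (Theorem~\ref{thm:main}). Sampling intervals and delays are arbitrary within given bounds, and messages carry time stamps. The conditions, which include a bound on inertia, are local.
\item For inertia-free MGs on sufficiently strong resistive lines, we show that the gains can be chosen to cover any compact range of positive initial prices and any delay bound (Theorem~\ref{thm:large}). We also show that some bound on inertia is necessary for every controller (Theorem~\ref{thm:inertia}).
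\end{itemize}
To our knowledge, this is the first closed-loop guarantee of exact loss-optimal dispatch on meshed nonlinear networks whose gain and delay conditions are independent of the network size.

Several ingredients have earlier sources. Brownlee \cite{brownlee} related marginal losses to phase angles, and angle conditions like ours appear in \cite{lavaei}. Joki\'c, Lazar and van den Bosch \cite{jokic} combined frequency feedback with the adjoint of a linear power flow to price congestion. Running sums as a protection against packet loss come from \cite{hadjicostis}. Our pairing of an equation with its adjoint is that of Lasry and Lions \cite{lasry}. Here both equations run forward in time, as in forward-forward mean field games \cite{gomes}, and that pairing alone is not enough. The new step is a frequency feedback that supplies the missing entropy term.

Section II fixes the notation. Section III states the dispatch problem and a synchronous controller, and Section IV gives the asynchronous algorithm. Section V contains the optimality and convergence proofs. Implementation is discussed in Section VI, analytic case studies follow in Section VII, and Section VIII closes the paper.

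\section{Notations and Preliminaries}

\textit{Notations}: The MGs are the nodes $\mathcal N=\{1,\dots,n\}$, $n\ge2$, of a connected graph whose edges are the lines. MG $i$ communicates with its physical neighbors $N_i$. A sum over $(i,j)$ counts each line in both directions, and a sum over $\{i,j\}$ counts it once. The unweighted Laplacian is $L$, and its second smallest eigenvalue is $\sigma_2$. We write $\theta_{ij}=\theta_i-\theta_j$ and $\|x\|_A^2=x^{\rm T}Ax$. The projection onto $\Omega$ is $\mathcal P_\Omega$. A star marks a value at the optimum, and $\tilde x=x-x^*$.

\textit{Preliminaries}: For $x,y>0$, the relative entropy is
\[
H(x,y)=x\log\frac xy-x+y=\int_y^x\frac{x-t}{t}\,dt\ \ge0 .
\]
It is homogeneous of degree one and satisfies the log-sum inequality $H(\sum x_j,\sum y_j)\le\sum H(x_j,y_j)$. Moreover,
\begin{subequations}
\begin{align}
H(x,y)&\le\frac{(x-y)^2}{2\min\{x,y\}},\label{H1}\\
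H(x,y)+H(x',y)&\ge\frac{(x-x')^2}{2(x+x')},\label{H2}\\
H(x,y)+H(x,y')&\ge(\sqrt y-\sqrt{y'})^2.\label{H3}
\end{align}
\end{subequations}
The integral gives \eqref{H1}. The left side of \eqref{H2} is smallest at $y=(x+x')/2$, where we use $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$. The two sides of \eqref{H3} differ by $2H(x,\sqrt{yy'})$.

\section{Synchronous Distributed Algorithm}

\subsection{Economic dispatch model}

Bus $i$ has a fixed voltage magnitude $v_i$ and an angle $\theta_i\in\mathbb R$. Line $\{i,j\}$ has impedance $Z_{ij}$ and resistance-to-reactance ratio $\tan\varphi_{ij}$, with $0<\varphi_{ij}<\pi/2$. Put $Y_{ij}=v_iv_j/|Z_{ij}|$ and $Y_i=\sum_{j\in N_i}Y_{ij}$. The power entering the line at $i$, and its derivative, are
\begin{align*}
P_{ij}(\theta_{ij})&=\frac{v_i^2}{|Z_{ij}|}\sin\varphi_{ij}+Y_{ij}\sin(\theta_{ij}-\varphi_{ij}),\\
S_{ij}(\theta_{ij})&=Y_{ij}\cos(\theta_{ij}-\varphi_{ij}).
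\end{align*}
With $F_i(\theta)=\sum_{j\in N_i}P_{ij}$, the MGs obey
\begin{equation}\label{swing}
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i+D_i\omega_i=P_i^g-P_i^d-F_i(\theta).
\end{equation}
Here $M_i\ge0$ and $D_i>0$. The load $P_i^d$ is constant and unknown. The set point $P_i^g$ lies in a compact interval $\Omega_i$, which is a single point if MG $i$ is not dispatchable.

Given angle limits $\delta_{ij}>0$, let $\Theta=\{\theta:|\theta_{ij}|\le\delta_{ij}\text{ on all lines}\}$. The dispatch problem is
\begin{subequations}\label{opt}
\begin{align}
\min_{P^g,\theta}\quad&\sum\nolimits_{i}f_i(P_i^g)\\
\text{s.t.}\quad&P_i^g-P_i^d=F_i(\theta),\quad P_i^g\in\Omega_i,\quad\theta\in\Theta,
\end{align}
\end{subequations}
where $f_i(P)=\frac12a_iP^2+b_iP$ and $a_i>0$. Its equality constraints are nonlinear. For a price vector $\lambda$, define
\begin{align*}
p_i(\lambda_i)&=\mathcal P_{\Omega_i}\big((\lambda_i-b_i)/a_i\big),\\
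G_i(\theta,\lambda)&=\frac{\partial(\lambda^{\rm T}F)}{\partial\theta_i}=\sum_{j\in N_i}(\lambda_iS_{ij}-\lambda_jS_{ji}).
\end{align*}
Note that $\sum_iG_i=0$. When no angle limit is active, the KKT conditions are
\begin{equation}\label{kkt}
P^{g*}=p(\lambda^*)=P^d+F(\theta^*),\qquad G(\theta^*,\lambda^*)=0 .
\end{equation}

Choose $0<\ul<\ol$, and a number $\rho_{ij}\in(0,1]$ for each line. Let $\Pi$ be the set of $\lambda\in[\ul,\ol]^n$ with $|\lambda_i-\lambda_j|\le\rho_{ij}(\lambda_i+\lambda_j)$ on all lines. The \emph{operating region} is $\mathcal R=\Theta\times\Pi$.

\begin{assumption}\label{as:line}
On each line, $\beta_{ij}:=\varphi_{ij}+\delta_{ij}<\pi/2$ and
\[
c_{ij}:=\sin\varphi_{ij}\cos\delta_{ij}-\rho_{ij}\cos\varphi_{ij}\sin\delta_{ij}>0 .
\]
\end{assumption}

\begin{assumption}\label{as:kkt}
System \eqref{kkt} has a solution $(\theta^*,\lambda^*)$ in the interior of $\mathcal R$. The set $\mathcal N_f$ of MGs with $P_i^{g*}$ in the interior of $\Omega_i$ has $n_f\ge1$ elements.
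\end{assumption}

\begin{remark}\label{rem:perron}
If $\delta_{ij}<\varphi_{ij}$, as is natural for resistive lines, we may take $\rho_{ij}=1$. The price spread is then unrestricted. In that case Assumption~\ref{as:kkt} holds, for a wide enough $[\ul,\ol]$, at any local minimizer that has inactive angle limits and an unsaturated unit with positive marginal cost. Indeed, $S_{ij}>0$ on $\Theta$, so by the Perron--Frobenius theorem the left kernel of the Jacobian of $F$ is spanned by a positive vector. This gives both a constraint qualification and $\lambda^*>0$. Less resistive lines are admitted through a smaller $\rho_{ij}$.
\end{remark}

\subsection{Synchronous Algorithm}

Fix a common gain $k$ such that
\begin{equation}\label{gain}
k\ge\frac{2\sin^2\beta_{ij}}{c_{ij}\cos\beta_{ij}}\quad\text{on every line},
\end{equation}
and put $K=k\ol$. MG $i$ picks $\gamma_i>0$ with $2K\gamma_iD_i\le1$ and defines
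\begin{equation}\label{psi}
\psi_i(\lambda)=\frac1k\log\lambda-\gamma_iD_i\lambda,\qquad0<\lambda\le\ol .
\end{equation}
Beyond $\ol$, we continue $\psi_i$ by its tangent. Then $\psi_i'\ge1/(2K)$, so $\psi_i$ has an inverse $\Lambda_i:\mathbb R\to(0,\infty)$ with $0<\Lambda_i'\le2K$. The synchronous controller is
\begin{equation}\label{sync}
\frac{d}{dt}\psi_i(\lambda_i)=-\omega_i-\gamma_iG_i(\theta,\lambda),\qquad P_i^g=p_i(\lambda_i).
\end{equation}
The angles in $G_i$ are the physical ones, so the power flow equations are left to the network. In a synchronized steady state, dividing \eqref{sync} by $\gamma_i$ and summing gives $\omega=0$, and \eqref{kkt} follows. This would be true for any increasing $\psi_i$. The particular form \eqref{psi} is what yields the Lyapunov function of Section V.

\section{Distributed Asynchronous Algorithm}

\subsection{Asynchrony in Microgrids}

Each MG changes its price only at the ticks of its own clock, and receives its neighbors' data late or not at all. To limit the effect of missing data, MG $i$ keeps a cumulative meter on each of its lines,
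\[
m_{ij}(t)=\int_0^t\lambda_iS_{ij}\,dt',
\]
and sends time-stamped readings to MG $j$. A later reading makes up for any lost earlier one. From readings with a common stamp $t$, MG $i$ obtains
\begin{equation}\label{z}
z_i(t)=\theta_i(0)+\psi_i(\lambda_i(0))-\gamma_i\sum_{j\in N_i}\big(m_{ij}(t)-m_{ji}(t)\big).
\end{equation}
Thus $\dot z_i=-\gamma_iG_i$, and \eqref{sync} reads $\lambda_i=\Lambda_i(z_i-\theta_i)$.

\subsection{Asynchronous Algorithm}

The \underline{l}oss-\underline{a}ware \underline{a}synchronous \underline{p}ower \underline{d}ispatch (LAAPD) algorithm evaluates this formula with the data at hand. At time $t$, let $t_i''\le t$ be the last tick of MG $i$ and let $t_i'\le t_i''$ be the stamp used at that tick. Both are $0$ before the first tick. Then
\begin{equation}\label{async}
\lambda_i(t)=\Lambda_i\big(z_i(t_i')-\theta_i(t_i'')\big),\quad P_i^g(t)=p_i(\lambda_i(t)).
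\end{equation}

\begin{algorithm}
\caption{\textit{LAAPD}}
\textbf{Input:} an initial price $\lambda_i(0)>0$ for MG $i$.

\textbf{At each tick of MG $i$:}

\quad\textbf{Step 1: Reading phase.} Find the latest stamp for which all readings $m_{ij},m_{ji}$, $j\in N_i$, are stored. Read the integrated frequency deviation $\theta_i-\theta_i(0)$.

\quad\textbf{Step 2: Computing phase.} Evaluate \eqref{z} and \eqref{async}. The constant $\theta_i(0)$ cancels.

\quad\textbf{Step 3: Writing phase.} Hold $\lambda_i$ and $P_i^g$ until the next tick. Send the recent meter readings to the neighbors.
\end{algorithm}

\begin{assumption}\label{as:time}
Each MG ticks finitely often in bounded intervals, and $t-t_i''\le h_i$ and $t-t_i'\le\tau_i$ for all $t\ge0$.
\end{assumption}

The input to \eqref{swing} is piecewise constant and right-continuous, so the closed loop has a solution for all $t\ge0$.

\begin{remark}
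Assumption~\ref{as:time} is deterministic. It covers unequal and irregular sampling, varying delays, reordering and bounded runs of packet loss. No MG waits for another. The meters do need a common time base for their stamps, such as that of phasor measurement units.
\end{remark}

\section{Optimality and Convergence Analysis}

We first show that \eqref{kkt} gives the global optimum. We then prove the entropy inequality and use it to analyze the closed loop. Assumptions~\ref{as:line} and \ref{as:kkt} and condition \eqref{gain} are in force throughout this section.

\subsection{Optimality of the equilibrium point}

\begin{lemma}\label{lem:convex}
For $\lambda\in\Pi$ and $\theta,\theta'\in\Theta$,
\begin{multline*}
\lambda^{\rm T}\big(F(\theta')-F(\theta)\big)-G(\theta,\lambda)^{\rm T}(\theta'-\theta)\\
\ge\frac12\sum_{(i,j)}\lambda_ic_{ij}Y_{ij}(\theta'_{ij}-\theta_{ij})^2 .
\end{multline*}
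\end{lemma}

\begin{proof}
Line $\{i,j\}$ contributes $\lambda_iP_{ij}(t)+\lambda_jP_{ji}(-t)$ to $\lambda^{\rm T}F$, where $t=\theta_{ij}$. The second derivative of this function is
\[
Y_{ij}\big[(\lambda_i+\lambda_j)\sin\varphi_{ij}\cos t-(\lambda_i-\lambda_j)\cos\varphi_{ij}\sin t\big].
\]
For $|t|\le\delta_{ij}$ it is at least $c_{ij}Y_{ij}(\lambda_i+\lambda_j)$. Apply Taylor's formula and sum over the lines.
\end{proof}

\begin{theorem}\label{thm:opt}
The pair $(P^{g*},\theta^*)$ is the global solution of \eqref{opt}. It is unique up to a common shift of the angles.
\end{theorem}

\begin{proof}
$P_i^{g*}$ minimizes $f_i(P)-\lambda_i^*P$ over $\Omega_i$. Hence a feasible pair $(P^g,\theta)$ satisfies
\begin{align*}
\sum\nolimits_i\big(f_i(P_i^g)-f_i(P_i^{g*})\big)&\ge\lambda^{*\rm T}\big(F(\theta)-F(\theta^*)\big)\\
&\ge\tfrac12\sum\nolimits_{(i,j)}\lambda_i^*c_{ij}Y_{ij}\tilde\theta_{ij}^2,
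\end{align*}
by Lemma~\ref{lem:convex} and $G^*=0$. Equal costs force all $\tilde\theta_{ij}=0$, and then $P^g=P^{g*}$.
\end{proof}

\subsection{The entropy inequality}

Put $w_i=\lambda_i/\lambda_i^*$ and $q_{ij}=\lambda_iS_{ij}$, and define $g_i\ge0$ by
\[
g_i^2=\frac1k\sum_{j\in N_i}\big[H(q_{ij},w_iq_{ij}^*)+H(q_{ji},w_iq_{ji}^*)\big].
\]

\begin{theorem}\label{thm:entropy}
For all $(\theta,\lambda)\in\mathcal R$,
\begin{multline}\label{entropy}
\sum_i\Big(\tilde\theta_i+\frac1k\log w_i\Big)G_i-\tilde\lambda^{\rm T}\tilde F\\
\ge\sum_ig_i^2+\frac{\ul}{2}\sum_{(i,j)}c_{ij}Y_{ij}\tilde\theta_{ij}^2 .
\end{multline}
In addition,
\begin{align}
G_i^2&\le4KY_i\,g_i^2,\label{Gg}\\
\sum_ig_i^2&\ge\frac1k\sum_{(i,j)}q_{ij}^*(\sqrt{w_i}-\sqrt{w_j})^2.\label{hell}
\end{align}
\end{theorem}

\begin{proof}
By the definition of $H$,
\begin{multline*}
H(q_{ij},w_jq_{ij}^*)-H(q_{ij},w_iq_{ij}^*)\\
=q_{ij}\log(w_i/w_j)+(w_j-w_i)q_{ij}^* .
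\end{multline*}
Sum over $(i,j)$. The first term on the right gives $\sum_iG_i\log w_i$, and the second gives $-\sum_iw_iG_i^*=0$. Therefore
\begin{equation}\label{e1}
\frac1k\sum_iG_i\log w_i=\sum_ig_i^2-\frac2k\sum_{(i,j)}H(q_{ij},w_iq_{ij}^*).
\end{equation}
On $\Theta$ we have $S_{ij}\ge Y_{ij}\cos\beta_{ij}$ and $|S_{ij}'|\le Y_{ij}\sin\beta_{ij}$. By \eqref{H1} and \eqref{gain},
\begin{equation}\label{e2}
H(q_{ij},w_iq_{ij}^*)=\lambda_iH(S_{ij},S_{ij}^*)\le\frac k4\lambda_ic_{ij}Y_{ij}\tilde\theta_{ij}^2 .
\end{equation}
Lemma~\ref{lem:convex}, applied at $(\theta,\lambda)$ and at $(\theta^*,\lambda^*)$, gives
\begin{align*}
G^{\rm T}\tilde\theta-\lambda^{\rm T}\tilde F&\ge\tfrac12\sum\nolimits_{(i,j)}\lambda_ic_{ij}Y_{ij}\tilde\theta_{ij}^2,\\
\lambda^{*\rm T}\tilde F&\ge\tfrac12\sum\nolimits_{(i,j)}\lambda_i^*c_{ij}Y_{ij}\tilde\theta_{ij}^2 .
\end{align*}
Add both to \eqref{e1}. By \eqref{e2}, the first absorbs the negative term of \eqref{e1}. This proves \eqref{entropy}.

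Next let $A=\sum_jq_{ij}$ and $B=\sum_jq_{ji}$, so that $G_i=A-B$ and $A+B\le2\ol Y_i$. Since $G_i^*=0$, the sums $w_i\sum_jq_{ij}^*$ and $w_i\sum_jq_{ji}^*$ have a common value $y$. The log-sum inequality and \eqref{H2} give
\[
kg_i^2\ge H(A,y)+H(B,y)\ge G_i^2/(4\ol Y_i),
\]
which is \eqref{Gg}. Finally, \eqref{hell} follows by applying \eqref{H3} to the two terms of $\sum_ig_i^2$ that contain $q_{ij}$.
\end{proof}

The proof uses only the balance $G_i^*=0$ at each bus. It does not need $q_{ij}^*=q_{ji}^*$ on each line, which holds on trees but generally fails on meshes.

\subsection{Convergence analysis of the asynchronous algorithm}

Define
\begin{align*}
\kappa_i&=\frac1{a_i}+\frac2{\ul}\sum_{j\in N_i}\frac{Y_{ij}}{c_{ij}}\sin^2\varphi_{ij}\sin^2\delta_{ij},\\
\bar\kappa_i&=\frac1{a_i}+\frac2{\ul}\sum_{j\in N_i}\frac{Y_{ij}}{c_{ij}},\qquad
\Gamma_i=\sqrt{16KY_i+4K^2\bar\kappa_i}.
\end{align*}
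The terms $1/a_i$ are dropped if $\Omega_i$ is a point. We require that, for a common constant $\alpha>0$, each MG satisfies
\begin{subequations}\label{cond}
\begin{gather}
8KM_i/D_i\le\alpha\le D_i/\kappa_i,\label{c1}\\
K\gamma_i\max\big\{2D_i,\sqrt{8M_iY_i}\big\}\le1,\label{c2}\\
\Gamma_i\Big(\gamma_i\tau_i\sqrt{KY_i}+\frac{h_i}{\sqrt{\alpha D_i}}\Big)\le\frac18 .\label{c3}
\end{gather}
\end{subequations}
Condition \eqref{c1} bounds the inertia, and can always be met when all $M_i=0$. For any $\tau_i$, the other two are met by small $\gamma_i$ and $h_i$.

To build a Lyapunov function, split $F=\nabla U+\ell$, where
\begin{align*}
U(\theta)&=\sum\nolimits_{\{i,j\}}Y_{ij}\cos\varphi_{ij}\,(1-\cos\theta_{ij}),\\
\ell_i(\theta)&=\sum\nolimits_{j\in N_i}\big(v_i^2/|Z_{ij}|-Y_{ij}\cos\theta_{ij}\big)\sin\varphi_{ij}.
\end{align*}
Let $W=U(\theta)-U(\theta^*)-\nabla U(\theta^*)^{\rm T}\tilde\theta$. Put $s_i=z_i-\theta_i$, $s_i^*=\psi_i(\lambda_i^*)$ and $z^*=\theta^*+s^*$. Since $\sum_iG_i=0$, the sum $\sum_iz_i/\gamma_i$ is constant in time. We fix the common shift of $\theta^*$ so that
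\begin{equation}\label{mean}
\sum\nolimits_i\tilde z_i/\gamma_i=0 .
\end{equation}
With $u_i=\Lambda_i(s_i)-\lambda_i^*$ and $\Psi_i=\int_{s_i^*}^{s_i}(\Lambda_i(x)-\lambda_i^*)\,dx$, set
\[
V=\sum_i\Big(\frac{\tilde z_i^2}{2\gamma_i}+D_i\Psi_i-M_i\omega_iu_i+\frac\alpha2M_i\omega_i^2\Big)+\alpha W .
\]
Along a solution, $V$ is locally Lipschitz in time even though the prices jump. Sampling and delay enter only through
\begin{equation}\label{eps}
\epsilon_i:=s_i-\psi_i(\lambda_i)=-\gamma_i\int_{t_i'}^tG_i-\int_{t_i''}^t\omega_i .
\end{equation}
Finally, define $o_i,r_i,X_i\ge0$ by
\begin{gather*}
o_i^2=\alpha D_i\omega_i^2,\qquad r_i^2=a_i(\tilde P_i^g)^2+\frac{\ul}2\sum_{j\in N_i}c_{ij}Y_{ij}\tilde\theta_{ij}^2,\\
X_i^2=g_i^2+r_i^2+o_i^2/4 .
\end{gather*}

\begin{lemma}\label{lem:diss}
Under \eqref{c1} and \eqref{c2}, at almost every time at which $(\theta,\lambda)\in\mathcal R$,
\[
\dot V\le\sum\nolimits_i\big(-\tfrac12X_i^2+\Gamma_i|\epsilon_i|X_i\big).
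\]
\end{lemma}

\begin{proof}
Let $e_i=M_i\dot\omega_i+D_i\omega_i=\tilde P_i^g-\tilde F_i$. Since $\dot z_i=-\gamma_iG_i$ and $\dot s_i=-\gamma_iG_i-\omega_i$, differentiation gives
\begin{align}
\dot V=\sum_i\Big[&-(\tilde z_i+\gamma_iD_iu_i)G_i-u_ie_i\nonumber\\
&+M_i\Lambda_i'(s_i)\,\omega_i(\omega_i+\gamma_iG_i)\nonumber\\
&+\alpha\omega_i(\tilde P_i^g-\tilde\ell_i)-o_i^2\Big].\label{Vdot}
\end{align}
Write $u_i=\tilde\lambda_i+\Delta_i$, where $|\Delta_i|\le2K|\epsilon_i|$. By \eqref{psi} and \eqref{eps},
\[
\tilde z_i+\gamma_iD_iu_i=\tilde\theta_i+\frac1k\log w_i+(\epsilon_i+\gamma_iD_i\Delta_i).
\]
The linear term of $\psi_i$ has cancelled, leaving the multiplier of $G_i$ in \eqref{entropy}. The last bracket has modulus at most $2|\epsilon_i|$. Projections are firmly nonexpansive, so $\tilde\lambda_i\tilde P_i^g\ge a_i(\tilde P_i^g)^2$. By Theorem~\ref{thm:entropy}, the first line of \eqref{Vdot} therefore sums to at most
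\[
\sum\nolimits_i\big[-g_i^2-r_i^2+|\epsilon_i|\,(2|G_i|+2K|e_i|)\big].
\]
On $\Theta$ we have $|\tilde F_i|\le\sum_jY_{ij}|\tilde\theta_{ij}|$ and $|\tilde\ell_i|\le\sum_jY_{ij}\sin\varphi_{ij}\sin\delta_{ij}|\tilde\theta_{ij}|$. The Cauchy--Schwarz inequality gives
\[
|e_i|\le\sqrt{\bar\kappa_i}\,r_i,\qquad|\tilde P_i^g-\tilde\ell_i|\le\sqrt{\kappa_i}\,r_i .
\]
Together with \eqref{Gg}, this yields $2|G_i|+2K|e_i|\le\Gamma_iX_i$. For the other terms, \eqref{c1}, \eqref{c2} and \eqref{Gg} give
\begin{align*}
\alpha|\omega_i|\,|\tilde P_i^g-\tilde\ell_i|&\le o_ir_i\le\tfrac12o_i^2+\tfrac12r_i^2,\\
2KM_i\omega_i^2&\le\tfrac14o_i^2,\\
2KM_i\gamma_i|\omega_iG_i|&\le K\gamma_i\sqrt{2M_iY_i}\,o_ig_i\le\tfrac18o_i^2+\tfrac12g_i^2 .
\end{align*}
Substituting these bounds in \eqref{Vdot} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
Under \eqref{c1} and \eqref{c2}, whenever $\theta\in\Theta$,
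\begin{multline}\label{lower}
V\ge\sum_i\Big(\frac{\tilde z_i^2}{2\gamma_i}+\frac{D_iu_i^2}{8K}+\frac\alpha4M_i\omega_i^2\Big)\\
+\frac\alpha2\sum_{\{i,j\}}Y_{ij}\cos\varphi_{ij}\cos\delta_{ij}\,\tilde\theta_{ij}^2 .
\end{multline}
If $\theta\in\Theta$ on $[0,t]$, then
\begin{equation}\label{held}
\tilde\lambda_i(t)^2\le\frac{49K}{D_i}\max\{V(t_i'),V(t_i'')\}.
\end{equation}
\end{lemma}

\begin{proof}
From $0<\Lambda_i'\le2K$ we get $u_i^2\le4K\Psi_i$. By \eqref{c1},
\[
M_i|\omega_iu_i|\le\frac\alpha4M_i\omega_i^2+\frac{M_i}\alpha u_i^2\le\frac\alpha4M_i\omega_i^2+\frac{D_i}2\Psi_i .
\]
Taylor's formula for $W$ now gives \eqref{lower}. By \eqref{async},
\[
|\tilde\lambda_i(t)|\le|u_i(t_i'')|+2K\big(|\tilde z_i(t_i')|+|\tilde z_i(t_i'')|\big).
\]
Then \eqref{held} follows from \eqref{lower}, $2K\gamma_iD_i\le1$ and $\sqrt8+4<7$.
\end{proof}

We call a constant \emph{local} if it depends only on $k,\alpha,\ul,\ol$, the largest degree, and bounds on the data of single MGs and lines. These data are $a_i$, $M_i$, $D_i$, $\gamma_i$, $h_i$, $\tau_i$, $Y_{ij}$, $c_{ij}$, $\cos\beta_{ij}$ and, for $i\in\mathcal N_f$, the distance $d_i$ from $P_i^{g*}$ to its limits. Put
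\[
\sigma=\frac{n_f}{n}\min\{1,\sigma_2\}.
\]

\begin{lemma}\label{lem:upper}
There is a local constant $C$ such that $V\le C\sigma^{-1}(\|X\|^2+\|\epsilon\|^2)$ whenever $(\theta,\lambda)\in\mathcal R$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes various local constants. Let $\xi_i=\sqrt{w_i}-1$. On $\Pi$, the numbers $|\xi_i|$ and $|\tilde\lambda_i|$ agree up to local factors. By \eqref{hell}, $\xi^{\rm T}L\xi\le C\|X\|^2$. For $i\in\mathcal N_f$ we have $|\tilde P_i^g|\ge\min\{|\tilde\lambda_i|/a_i,d_i\}$ and $|\tilde\lambda_i|\le\ol$, so $|\xi_i|\le CX_i$.

Write $\xi=\bar\xi\mathbf 1+\xi_\perp$ with $\xi_\perp\perp\mathbf 1$. Then $\|\xi_\perp\|^2\le\xi^{\rm T}L\xi/\sigma_2$ and $n_f\bar\xi^2\le2\sum_{\mathcal N_f}\xi_i^2+2\|\xi_\perp\|^2$. Hence
\[
\|\xi\|^2\le\frac3\sigma\Big(\xi^{\rm T}L\xi+\sum_{i\in\mathcal N_f}\xi_i^2\Big)\le\frac C\sigma\|X\|^2 .
\]
By \eqref{eps}, $|\tilde s_i|\le|\tilde\lambda_i|/(k\ul)+|\epsilon_i|$. So $\|\tilde s\|^2$ obeys the claimed bound.

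Let $m$ be the average of the $\tilde\theta_i$. By \eqref{mean} and $\tilde z=\tilde\theta+\tilde s$,
\[
\sum_i\frac{\tilde z_i^2}{\gamma_i}\le\sum_i\frac{(\tilde z_i-m)^2}{\gamma_i}\le C\Big(\frac{\tilde\theta^{\rm T}L\tilde\theta}{\sigma_2}+\|\tilde s\|^2\Big),
\]
and $\tilde\theta^{\rm T}L\tilde\theta\le C\|X\|^2$. The remaining terms of $V$ are bounded using $\Psi_i\le K\tilde s_i^2$, $|u_i|\le2K|\tilde s_i|$, $|\omega_i|\le CX_i$ and $W\le C\tilde\theta^{\rm T}L\tilde\theta$.
\end{proof}

Let $\eta>0$ be the distance from $\lambda^*$ to the boundary of $\Pi$ in the maximum norm. Let $V_0>0$ be the least of the numbers
\[
\frac{D_i\eta^2}{49K},\qquad\frac\alpha2Y_{ij}\cos\varphi_{ij}\cos\delta_{ij}\,(\delta_{ij}-|\theta_{ij}^*|)^2
\]
over all MGs and lines. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:line}--\ref{as:time} and conditions \eqref{gain} and \eqref{cond} hold. There is a local constant $c_0>0$ such that, with $\nu=c_0\sigma$, every solution of \eqref{swing} under LAAPD has the following properties.
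\begin{enumerate}
\item If $(\theta,\lambda)\in\mathcal R$ on $[0,T)$, then $V(T)\le e^{-\nu T}V(0)$.
\item If $(\theta,\lambda)\in\mathcal R$ for all $t$, then $\omega$, $\tilde\theta_{ij}$, $\tilde\lambda$ and $\tilde P^g$ are $O(e^{-\nu t/2})$. Thus the frequency is restored and the dispatch converges to the global solution of \eqref{opt}.
\item If $\theta(0)\in\Theta$ and $V(0)<V_0$, then $(\theta,\lambda)\in\mathcal R$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1), write $\|x\|_\nu^2=\int_0^Te^{\nu t}x(t)^2dt$, and set $X_i=0$ at negative times. By \eqref{eps}, \eqref{Gg} and $o_i\le2X_i$,
\[
|\epsilon_i(t)|\le2\gamma_i\sqrt{KY_i}\int_{t-\tau_i}^tX_i+\frac2{\sqrt{\alpha D_i}}\int_{t-h_i}^tX_i .
\]
Let $\bar\tau=\max_i\max\{\tau_i,h_i\}$, and take $c_0$ so small that $e^{c_0\bar\tau/2}\le3/2$. Note that $\nu\le c_0$. Young's convolution inequality and \eqref{c3} give
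\[
\Gamma_i\|\epsilon_i\|_\nu\le\tfrac14e^{\nu\bar\tau/2}\|X_i\|_\nu\le\tfrac38\|X_i\|_\nu .
\]
Integrate the derivative of $e^{\nu t}V$ and use Lemmas~\ref{lem:diss} and \ref{lem:upper}. For a local constant $C'$, we obtain
\[
e^{\nu T}V(T)-V(0)\le\Big(C'c_0-\frac12+\frac38\Big)\sum_i\|X_i\|_\nu^2 .
\]
The right side is nonpositive once $c_0\le1/(8C')$.

For 2), assertion 1) and Lemma~\ref{lem:lower} give the decay of $\tilde\theta_{ij}$, of $\tilde\lambda$, and of $\omega_i$ when $M_i>0$. Since $p_i$ is Lipschitz, $\tilde P^g$ decays as well. When $M_i=0$, we have $D_i\omega_i=\tilde P_i^g-\tilde F_i$. Theorem~\ref{thm:opt} identifies the limit.

For 3), suppose that $T=\inf\{t:(\theta(t),\lambda(t))\notin\mathcal R\}$ is finite. On $[0,T]$ we have $\theta\in\Theta$ by continuity, and $V<V_0$ by 1). By \eqref{lower}, $\theta(T)$ is interior to $\Theta$. By \eqref{held}, $\lambda(T)\in\Pi$. As $\lambda$ is constant on some interval $[T,T')$, the solution is still in $\mathcal R$ shortly after $T$. This contradicts the definition of $T$.
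\end{proof}

\begin{remark}
Assertion 2) excludes limit cycles and every other sustained oscillation that lies within $\mathcal R$. Given the common constants, \eqref{cond} involves only MG $i$ and its own lines. A slow link therefore lowers only the gain of the MG that listens to it. The topology enters the rate through $\sigma$ and does not enter the admissible gains or delays.
\end{remark}

\subsection{Convergence after large disturbances}

The set $\{V<V_0\}$ shrinks when long delays force small gains $\gamma_i$. For droop-controlled MGs this can be avoided. Let $D=\operatorname{diag}(D_i)$. We call the grid \emph{strong at level} $U_0>0$ if $U_0\le Y_{ij}\cos\varphi_{ij}(1-\cos\delta_{ij})$ on every line, and
\begin{equation}\label{strong}
\|\nabla U(\theta)\|_{D^{-1}}>\|P^g-P^d-\ell(\theta)\|_{D^{-1}}
\end{equation}
for all $P^g\in\prod_i\Omega_i$ and all $\theta\in\Theta$ with $U(\theta)=U_0$.

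With equal voltage magnitudes, this holds at any given level once all admittances are multiplied by a large factor $\varsigma$. Indeed, on the level set we have $|\ell_i|\le U_0\max\tan\varphi_{ij}$ and $\theta_{ij}=O(\varsigma^{-1/2})$. Convexity gives $U_0\le\nabla U(\theta)^{\rm T}(\theta-\theta_1\mathbf 1)$, so the left side of \eqref{strong} grows at least like $\varsigma^{1/2}$.

\begin{theorem}\label{thm:large}
Let all $M_i=0$, and let $\delta_{ij}<\varphi_{ij}$ and $\rho_{ij}=1$ on all lines. Suppose Assumptions~\ref{as:line}, \ref{as:kkt} and \eqref{gain} hold, and the grid is strong at level $U_0$. For any $R,\tau>0$ one can choose $\ul,\ol$, a common gain $\gamma_i=\gamma$ and $h>0$ with the following property. Under Assumption~\ref{as:time} with $h_i=h$ and $\tau_i=\tau$, every solution with
\[
\theta(0)\in\Theta,\quad U(\theta(0))<U_0,\quad|\log w_i(0)|\le R\ \ (i\in\mathcal N)
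\]
stays in $\mathcal R$ and converges exponentially to the solution of \eqref{opt}.
\end{theorem}

\begin{proof}
\emph{Angles.} By \eqref{swing},
\[
\dot U=\nabla U^{\rm T}D^{-1}(P^g-P^d-\ell)-\|\nabla U\|_{D^{-1}}^2 .
\]
By \eqref{strong}, this is negative near the points of $\Theta$ where $U=U_0$, for every admissible $P^g$. Since $U\ge U_0$ on the boundary of $\Theta$, the angles stay in $\Theta$. Moreover, $|\omega_i|\le\bar\omega$ for a constant $\bar\omega>0$ that depends only on the plant.

\emph{Parameters.} On $(0,\ol]$ we have
\begin{equation}\label{bilip}
1/(2k)\le\lambda\psi_i'(\lambda)\le1/k .
\end{equation}
Suppose $\ol\ge e^R\max_i\lambda_i^*$ and $\alpha,\gamma\le1$. Then $|\tilde s_i(0)|\le R/k$ and $\Psi_i(0)\le Re^R\lambda_i^*/k$. The differences $\tilde\theta_{ij}(0)$ are bounded, and by \eqref{mean} the average of $\tilde\theta(0)$ equals that of $-\tilde s(0)$. Hence there is $R_1\ge R/k$, independent of $\alpha,\gamma,\ul,\ol$, such that
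\[
2\gamma V(0)\le R_1^2,\qquad|\tilde\theta_i(0)|\le R_1 .
\]
Put $B=2k(2R_1+1)>R$, $\ol=e^B\max_i\lambda_i^*$ and $\ul=e^{-B}\min_i\lambda_i^*$. Choose $\alpha\le1$ to satisfy \eqref{c1}. Then choose $\gamma\le1$ and $h\le1/\bar\omega$ to satisfy \eqref{c2} and \eqref{c3}.

\emph{Prices.} Suppose $T$ is the first tick with $\lambda(T)\notin\Pi$. By Theorem~\ref{thm:main} and \eqref{lower}, $|\tilde z_i|\le R_1$ on $[0,T]$. Consider a time $t\le T$ and an index $i$ with $\tilde\theta_i(t)=\max_j\tilde\theta_j(t)>R_1+1$. Then $\tilde\theta_i(t_i'')>R_1$, so
\[
\psi_i(\lambda_i)-\psi_i(\lambda_i^*)=\tilde z_i(t_i')-\tilde\theta_i(t_i'')<0 .
\]
Thus $\tilde P_i^g\le0$. Each $P_{ij}$ is increasing on $[-\delta_{ij},\delta_{ij}]$ and $\tilde\theta_{ij}\ge0$, so $\tilde F_i\ge0$. Hence $\omega_i\le0$. The Lipschitz function $\max_j\tilde\theta_j$ therefore cannot exceed $R_1+1$ on $[0,T]$. The same argument bounds the minimum from below.

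It follows that $|\psi_i(\lambda_i(T))-\psi_i(\lambda_i^*)|\le2R_1+1$. By \eqref{bilip} and the monotonicity of $\psi_i$, we get $|\log w_i(T)|\le B$. So $\lambda(T)\in\Pi$, a contradiction. Assertion 2) of Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Real-time Implementation}

\subsection{AC MGs}

Model \eqref{swing} describes a droop-controlled inverter whose power filter has time constant $M_i/D_i$. The reactive power entering line $\{i,j\}$ at bus $i$ is
\[
Q_{ij}=v_i^2\cos\varphi_{ij}/|Z_{ij}|-S_{ij}.
\]
So $S_{ij}$ is measured at the MG's own terminal, and between ticks $m_{ij}$ can be read from a reactive energy meter. The network thus evaluates the Jacobian of the power flow as well as the power flow itself. Apart from $k$, $\ol$ and its own gain, an MG needs only its cost, its limits, $D_i$ and the data of its own lines.

\subsection{DC MGs}

Let $E_i$ be the deviation of the energy in the DC capacitor from its nominal value. Suppose a lossless inverter connects the MG to the AC network and sets $\omega_i=E_i/M_i$, in the spirit of matching control \cite{arghir}. Suppose also that the DC sources add the droop term $-D_i\omega_i$. The power balance of the capacitor is then exactly \eqref{swing}, with $M_i>0$ a design parameter. Theorem~\ref{thm:main} therefore covers hybrid AC/DC systems with such interfaces.

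\section{Case Studies}

The three cases below are analytic.

\subsection{Comparison with equal marginal costs}

Take two unsaturated MGs joined by one line. Condition \eqref{kkt} gives
\[
\frac{\lambda_2^*}{\lambda_1^*}=\frac{1+\tan\varphi_{12}\tan\theta_{12}^*}{1-\tan\varphi_{12}\tan\theta_{12}^*}.
\]
With equal resistance and reactance and $\theta_{12}^*=5^\circ$, the optimal marginal costs differ by about $19\%$. A controller that equalizes them, such as that of \cite{wang}, misses this optimum unless $\theta_{12}^*=0$.

\subsection{One design for networks of every size}

Use per-unit quantities and seconds. Consider any connected network of degree at most three with $Y_{ij}\le5$, $30^\circ\le\varphi_{ij}\le45^\circ$, $\delta_{ij}=5^\circ$ and $\rho_{ij}=1$. Let $a_i=D_i=1$, $\ul=0.5$ and $\ol=1.5$. Then $k=3$ satisfies \eqref{gain}, and we have $\kappa_i\le1.54$ and $\Gamma_i\le113$. With $\alpha=0.64$, conditions \eqref{cond} hold whenever
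\begin{gather*}
M_i\le0.017,\qquad h_i\le4\times10^{-4},\\
\gamma_i\le\min\{0.1,\ 7\times10^{-5}/\tau_i\}.
\end{gather*}
These values allow a $17$\,ms power filter and any sampling rate above $2.5$\,kHz. They remain valid as MGs and lines of this class are added, provided Assumption~\ref{as:kkt} continues to hold.

\subsection{Necessity of a bound on inertia}

The constants in \eqref{c1} are not optimized, but a condition of this kind cannot be dropped.

\begin{theorem}\label{thm:inertia}
There is a seven-bus network satisfying Assumptions~\ref{as:line} and \ref{as:kkt} with the following property. If its six nondispatchable buses have a common inertia $M$ and damping $D_0$ with $M>46D_0^2$, then no controller of the set points makes the optimum Lyapunov stable.
\end{theorem}

\begin{proof}
Take two identical triangles, each with buses $1,2,3$, and join all six buses to a dispatchable hub $0$. Let all $v_i=1$, $\delta_{ij}=15^\circ$ and $\rho_{ij}=1$. In each triangle put $\tan\varphi_{12}=5/3$, and put $\tan\varphi_{ij}=1$ on all other lines. Let $\tan\theta_1^*=1/5$ and $\theta_0^*=\theta_2^*=\theta_3^*=0$. Then $S_{12}^*/S_{21}^*=2$ and $S_{13}^*/S_{31}^*=3/2$. Choose the $Y_{ij}$ so that $S_{12}^*=14$, $S_{13}^*=12$, $S_{23}^*=13$ and $S_{i0}^*=1$. Choose the loads and the fixed generation to balance at $\theta^*$, with the hub unsaturated at a positive marginal cost. Assumption~\ref{as:line} holds, and the positive null vector of Remark~\ref{rem:perron} gives Assumption~\ref{as:kkt}.

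Let $x\in\mathbb R^3$ be the difference of the angle vectors of the two triangles. Whatever the hub does, the mean value formula gives $M\ddot x+D_0\dot x+J(t)x=0$. While the line angles are near their optimal values, $J(t)$ is near
\[
J^*=\begin{bmatrix}27&-14&-12\\-7&21&-13\\-8&-13&22\end{bmatrix}.
\]
The eigenvalues of $J^*$ are $1$ and $\mu=(69\pm\mathrm i\sqrt3)/2$. The polynomial $M\zeta^2+D_0\zeta+\mu$ has a root with positive real part exactly when $M(\operatorname{Im}\mu)^2>D_0^2\operatorname{Re}\mu$, that is, when $M>46D_0^2$.

Let $A$ be the matrix of the linear system for $y=(x,\dot x)$ with $J=J^*$. Choose a small $\varepsilon>0$ such that $A-\varepsilon I$ is still unstable and has no imaginary eigenvalue. Solving the Lyapunov equation on its stable and unstable subspaces gives a quadratic form $Q$, positive somewhere, with $\dot Q\ge2\varepsilon Q+\|y\|^2$ along $\dot y=Ay$. Hence $\dot Q\ge2\varepsilon Q$ whenever $J(t)$ is close enough to $J^*$. Initial states with $Q>0$ exist arbitrarily close to the optimum. For every input, the solutions from these states leave a fixed neighborhood of the optimal line angles and frequencies.
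\end{proof}

\section{Conclusion}

A meshed lossy network with fixed voltage magnitudes can serve as the solver of its own exact dispatch problem. An entropy inequality provides the Lyapunov function, and the resulting conditions on gains, sampling and delays are local. Convergence to an interior optimum is exponential for trajectories that stay in the operating region. Such trajectories include those from an explicit neighborhood and, for inertia-free MGs on strong resistive lines, those from any prescribed compact range of positive prices. A bound on inertia is needed by every controller.

The analysis does not cover voltage dynamics, active line limits or messages without time stamps. Extending the entropy inequality to these cases remains open.

\end{document}
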